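# The Price of Averaging Violated Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The light-SD solver of Dai et al. (2023) is analyzed with the most violated threshold of a second-order dominance constraint, but implemented with the average over all violated thresholds. We determine what this substitution costs for concave Lipschitz problems when no Slater margin is assumed. With exact expectations and the optimal dual, $O(\varepsilon^{-2})$ gradients reduce the violation to $\varepsilon$. With the averaged dual, we give matching dimension-free bounds for deterministic methods, for every reference distribution of variance at most one. The complexity is $\Theta(\varepsilon^{-3})$ for a uniform reference and $\Theta(\varepsilon^{-4}/\log(1/\varepsilon))$ for a Gaussian one. It remains $O(\varepsilon^{-2})$ if and only if the reference has finite support. For references in $[0,1]$, the algorithm with dual weight $\lambda$, $T$ iterations and batch size $N$ has expected violation $O(\lambda^{-1/2}+T^{-1/4}+N^{-1/4})$, and each exponent is sharp in the worst case. Finally, if the reference has a finite third moment and a density bounded below on some interval, the best fixed rule that sees only which thresholds are violated has deterministic complexity $\Theta(\varepsilon^{-3})$.

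## 1 Introduction

A stochastic dominance constraint lets a decision maker control risk without committing to a utility function. In exchange, it imposes one inequality for every real threshold. When the reference outcome has finite support, finitely many inequalities suffice, and linear programming formulations are available (Dentcheva and Ruszczyński, 2003; Luedtke, 2008).

For general distributions, Dai et al. (2023) proposed *light-SD*, which fits a dual function to each batch and takes a gradient step. For second-order dominance they prove an $O(T^{-1/2}+N^{-1/2})$ bound on a penalized objective. The proof uses the optimal dual, which selects the most violated threshold. Their practical implementation instead weights all violated sample thresholds equally. They remark that this gives a pseudo-gradient and so retains convergence, but they give no rate. We ask:

> *How fast can **any** method be when it follows the **averaged** dual, and how much can a different average help?*

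The answer is governed by one function of the reference distribution, its *cap mass* $m(\varepsilon)$. Roughly, this is the smallest fraction of reference outcomes at which a violation of size $\varepsilon$ must be visible. Thresholds that are violated by negligible amounts can absorb all the remaining weight. The average violation is then only about $\varepsilon m(\varepsilon)$.

We show that stepsize tuning, momentum and cutting planes cannot undo this dilution. For every reference of variance at most one, the deterministic, dimension-free complexity is $(\varepsilon m(\varepsilon))^{-2}$, up to absolute constants in front and inside $m$. We also give an affine one-dimensional example in which the averaged iteration converges to the *minimizer* of the objective it should maximize. These results limit the pseudo-gradient remark. They do not contradict the theorem for the optimal dual.

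Section 2 describes the problem and the two duals. Section 3 states the results, Section 4 discusses earlier work, and Section 5 evaluates the bounds for common references. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Optimization with Second-Order Dominance Constraints

Let $F_2(X;\eta)=\mathbb E(\eta-X)_+$. For a reference $Y$ and an outcome $X_z=g(z,\xi)$, define

$$\Delta_z(\eta)=F_2(X_z;\eta)-F_2(Y;\eta),\qquad V(z)=\sup_{\eta\in\mathbb R}\Delta_z(\eta).$$

Letting $\eta\to\pm\infty$ shows that $V(z)\ge(\mathbb EY-\mathbb EX_z)_+$. Dominance $X_z\succeq_2Y$ means $V(z)=0$. The problem is

$$\max_{z\in\Omega}f(z)\quad\text{s.t.}\quad X_z\succeq_2Y.\tag{1}$$

All instances in this paper satisfy the following assumption.

**Assumption 1.** The set $\Omega$ is a closed convex subset of a Euclidean unit ball and contains $0$. The functions $f$ and $g(\cdot,\xi)$ are concave, with supergradients satisfying $\|\nabla f\|\le1$ and $\|\nabla g(\cdot,\xi)\|\le L(\xi)$, where $\mathbb EL^2\le1$. Moreover, $\operatorname{Var}Y\le1$, $\operatorname{Var}X_z\le4$, and (1) has an optimal solution $z^*$.

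In particular, $V$ is convex. As in the convergence theorem of Dai et al., no quantitative Slater condition is imposed.

### 2.2 Primal-Dual Formulation

A distribution $\pi$ over thresholds defines the dual function $u(x)=-\int(\eta-x)_+\,d\pi(\eta)$, with slope $u'(x)=\pi((x,\infty))$. If $\pi_z$ is chosen at $z$, the resulting violation and gradient are

$$A(z)=\int\Delta_z\,d\pi_z,\qquad G(z)=\mathbb E\big[u'(X_z)\nabla g(z,\xi)\big].$$

Each $\Delta_z(\eta)$ is convex in $z$, so

$$\langle G(z),z'-z\rangle\ge\int(\Delta_z-\Delta_{z'})\,d\pi_z.\tag{2}$$

**Optimal dual:** $\pi_z$ is concentrated on a most violated threshold, possibly $\pm\infty$.

**Averaged dual:** $\pi_z$ is the pooled law $\frac12(P_{X_z}+P_Y)$ conditioned on $S_z=\{\eta:\Delta_z(\eta)\ge0\}$. It is zero if that set has no mass.

Apply the averaged dual to the empirical laws of $N$ i.i.d. pairs $(\xi_i,y_i)$. This gives the uniform distribution on the violated points among $g(z,\xi_i)$ and $y_i$, which is the practical rule of Dai et al. We count repeated points with multiplicity. With the projection and the dual weight $\lambda\ge1$ made explicit, the algorithm is

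$$z_1=0,\qquad z_{t+1}=\Pi_\Omega\Big(z_t+\gamma\big(\lambda^{-1}\nabla f(z_t)+\widehat G(z_t)\big)\Big),\tag{3}$$

where $\widehat G$ is computed from a fresh batch. The output is $\bar z_T=\frac1T\sum_{t\le T}z_t$. With the optimal dual, (3) targets the penalized objective $f-\lambda V$.

## 3 The Cost of the Averaged Dual

### 3.1 Cap Mass

Write $Y=Q(U)$, where $Q$ is the quantile function and $U$ is uniform on $(0,1)$. For $p\in[0,1]$, let

$$B_p(\eta)=\int_0^p(Q-\eta)_++\int_p^1(\eta-Q)_+=F_2(Y;\eta)-p\eta+\int_0^pQ.$$

This is the height of $F_2(Y;\cdot)$ above its tangent of slope $p$. It is nonnegative, convex and 1-Lipschitz. We call the interval $\{B_p\le\varepsilon\}$ a *cap* of depth $\varepsilon$, and define

$$m(\varepsilon)=\inf_{p\in[0,1]}\mathbb P\big(B_p(Y)\le\varepsilon\big).$$

Proposition 1 in Section 5 shows that $m(\varepsilon)>0$ for every $\varepsilon>0$.

**Lemma 1.** *For every $z$ and $\varepsilon>0$, the averaged dual satisfies*

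$$2A(z)\ge\mathbb E[\Delta_z(Y)_+]\ge m(\varepsilon)\,(V(z)-\varepsilon).$$

### 3.2 Stochastic Approximation

Lemma 1 leads to a guarantee for the implemented algorithm.

**Theorem 1.** *Run (3) with the averaged dual and $\gamma=1/(2\sqrt T)$. For every $\varepsilon>0$,*

$$\mathbb EV(\bar z_T)\le\varepsilon+\frac1{m(\varepsilon)}\Big(\frac4\lambda+\frac4{\sqrt T}+\frac{36}{\sqrt N}\Big),\qquad f(z^*)-\mathbb Ef(\bar z_T)\le\lambda\Big(\frac2{\sqrt T}+\frac{12}{\sqrt N}\Big).$$

*The term $4/\lambda$ can be omitted when $f=0$.*

With the optimal dual, the same proof gives $\mathbb EV(\bar z_T)=O(\lambda^{-1}+T^{-1/2}+N^{-1/2})$. If $Y\in[0,1]$, then $m(\varepsilon)\ge\varepsilon$ for $\varepsilon\le1$, and Theorem 1 gives the square root of that bound:

$$\mathbb EV(\bar z_T)=O\big(\lambda^{-1/2}+T^{-1/4}+N^{-1/4}\big).\tag{4}$$

### 3.3 Lower Bounds

Fix $Y$, take $f=0$, and suppose that expectations are exact. A query at $z\in\Omega$ returns $G(z)$ and the entire law of $X_z$. Let $\mathcal T(\varepsilon)$ be the least number of queries with which a deterministic method finds $z$ with $V(z)\le\varepsilon$ on every instance, in every dimension. The method may know $Y$ and use unlimited computation.

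**Theorem 2.** *For every reference with $\operatorname{Var}Y\le1$ and every $0<\varepsilon\le1/128$, the averaged dual satisfies*

$$\frac1{\big(512\,\varepsilon\,m(160\varepsilon)\big)^2}-1\ \le\ \mathcal T(\varepsilon)\ \le\ \bigg\lceil\frac{16}{\big(\varepsilon\,m(\varepsilon/2)\big)^2}\bigg\rceil.$$

*In particular, $\mathcal T(\varepsilon)=O(\varepsilon^{-2})$ if and only if $Y$ has finite support. If $Y\in[0,1]$, the lower bound holds with $L\equiv1$, and the violation occurs at a threshold in $[0,1]$.*

The hard instance spreads the reference inside a light cap, creating a violation of size $\varepsilon$. It also shifts all outcomes slightly downward, so that every threshold is violated. The direction that undoes the spread then contributes only about $\varepsilon m(\varepsilon)$ to the gradient. A small tilt of the shift cancels this contribution exactly. The direction stays hidden until the method has solved a nonsmooth convex problem to that accuracy.

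The dual weight suffers the same dilution.

**Theorem 3.** *For every $Y$ and $\varepsilon$ as in Theorem 2, there is an instance with $\Omega=[0,1]$, $f(z)=z$ and affine $g$ such that*

$$V(0)=0,\qquad V(z)\ge\varepsilon z,\qquad |G(z)|\le4\varepsilon\,m(160\varepsilon)\quad\text{for all }z.$$

*Consequently, if $1/\varepsilon<\lambda<1/(4\varepsilon\,m(160\varepsilon))$, then $f-\lambda V$ is strictly decreasing, yet (3) with exact expectations reaches $z=1$ and stays there. This holds for any positive stepsizes with divergent sum.*

Whenever $Y$ has infinite support, this range of $\lambda$ is nonempty for small $\varepsilon$. The averaged direction then opposes the gradient of the penalized objective throughout the domain.

For $Y\sim\mathrm{Bernoulli}(200\varepsilon)$, the choice $p=1$ gives $m(160\varepsilon)\le200\varepsilon$. Theorem 3 therefore shows that the term $\lambda^{-1/2}$ in (4) is sharp. The other two terms are sharp as well.

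**Theorem 4.** *Let $f=0$. There is an absolute constant $c>0$ with the following properties.*

*(a) Let $\varepsilon$ be small and $Y\sim\mathrm{Bernoulli}(8\varepsilon)$. Any randomized method that receives only the exact values $A(z)$ and $G(z)$ of the averaged dual needs $c\varepsilon^{-4}$ queries, on some instance, to reach $V\le\varepsilon$ with probability $1/2$.*

*(b) For every large $N$, there is a one-dimensional instance with affine $g$ and an atomless reference in $[0,1]$, sampled independently of $\xi$, on which the algorithm of Theorem 1 satisfies*

$$\lim_{T\to\infty}\mathbb P\big(V(\bar z_T)\ge cN^{-1/4}\big)=1.$$

### 3.4 Other Dual Parametrizations

One may try to repair the average by weighting thresholds differently. Call a rule *sign-based* if $\pi_z$ is a fixed function of $Y$, the target accuracy $\varepsilon$, and the violated set $S_z$. Define its complexity as in Section 3.3.

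**Theorem 5.** *If $Y$ has a density bounded below by a positive constant on some interval, every sign-based rule has $\mathcal T(\varepsilon)=\Omega(\varepsilon^{-3})$. If $\mathbb E|Y|^3<\infty$, some sign-based rule has $\mathcal T(\varepsilon)=O(\varepsilon^{-3})$. The constants depend only on $Y$.*

For a Gaussian reference, reweighting thus improves $\varepsilon^{-4}/\log(1/\varepsilon)$ to $\varepsilon^{-3}$ and no further. Using the sizes of the violations restores $\varepsilon^{-2}$. Indeed, any distribution on $\{\Delta_z\ge V(z)/2\}$ gives $A(z)\ge V(z)/2$, which can replace Lemma 1.

## 4 Related Work

**Dominance constraints.** The closest work is Dai et al. (2023). Its successor by Cen et al. (2024) obtains $\widetilde O(\varepsilon^{-2})$ iterations for finding an approximately undominated decision, again with the optimal dual. We know of no earlier rate or lower bound for the averaged dual. Lemma 1 is a quantitative extension of the observation of Dentcheva and Ruszczyński (2003) that a finitely supported reference need only be tested at its atoms. The function $B_p$ is the Fenchel gap in the conjugacy of Ogryczak and Ruszczyński (2002).

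**Aggregating violated constraints.** Averaging violated inequalities is classical for finite linear systems (Censor and Elfving, 1982; Yang and Murty, 1992). Random constraint methods for infinite systems use regularity assumptions on how visible a violation is under the sampling measure (Polyak, 2001; Nedić, 2011). Here that visibility is computed from the reference and shown to determine the oracle complexity.

**Proof techniques.** The resisting maximum of linear functions is due to Nemirovski and Yudin (1983), and our randomized version follows the argument in Woodworth and Srebro (2017). What we add is the cancellation that hides a large dominance violation behind this function. Caps are a standard tool in convex approximation (Bárány and Larman, 1988). The $\varepsilon^{-1/2}$ knot count used for Theorem 5 is also classical; see Rote (1992).

## 5 Examples

**Proposition 1.** *Let $0<\varepsilon\le1$ and $\operatorname{Var}Y\le1$.*

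*(a) We have $m(\varepsilon)\ge\varepsilon^2/18$. If $Y\in[0,1]$, then $m(\varepsilon)\ge\varepsilon$.*

*(b) The function $m$ is bounded away from zero if and only if $Y$ has finite support.*

*(c) Suppose that $Y$ has a symmetric unimodal density, $F_2(Y;\eta)=\varepsilon$, and $\mathbb P(Y\le\eta)\le1/4$. Then $m(\varepsilon)=\mathbb P(Y\le\eta)$.*

Theorem 2 and the usual tail asymptotics now give the following orders as $\varepsilon\to0$. Each reference is fixed and scaled to have variance at most one.

| Reference | $m(\varepsilon)$ | Averaged dual | Optimal dual |
|---|---|---|---|
| Finite support | $1$ | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Uniform | $\varepsilon^{1/2}$ | $\varepsilon^{-3}$ | $\varepsilon^{-2}$ |
| Beta$(\beta,\beta)$, $\beta\ge1$ | $\varepsilon^{\beta/(\beta+1)}$ | $\varepsilon^{-4+2/(\beta+1)}$ | $\varepsilon^{-2}$ |
| Gaussian | $\varepsilon\sqrt{\log(1/\varepsilon)}$ | $\varepsilon^{-4}/\log(1/\varepsilon)$ | $\varepsilon^{-2}$ |
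| Student $t_\nu$, $\nu>2$ | $\varepsilon^{\nu/(\nu-1)}$ | $\varepsilon^{-4-2/(\nu-1)}$ | $\varepsilon^{-2}$ |

## 6 Conclusion

Averaging over violated thresholds preserves the worst-case deterministic complexity of the optimal dual exactly for finitely supported references. For other references, the loss is determined by the cap mass. These are worst-case statements without a fixed Slater margin, and they do not predict a slowdown on every instance. It remains open whether Theorem 2 extends to randomized methods for every reference.

# Appendix

## A Details of Proofs

### A.1 Proofs for Lemma 1 and Proposition 1

*Proof of Lemma 1.* The integral of $\Delta_z$ over $S_z$ under the pooled law is at least $\frac12\mathbb E[\Delta_z(Y)_+]$. Normalizing by the mass of $S_z$ can only increase it.

Fix $\eta_0$ and put $p=\mathbb P(X_z<\eta_0)$. Convexity gives $F_2(X_z;\eta)\ge F_2(X_z;\eta_0)+p(\eta-\eta_0)$. Hence

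$$\Delta_z(\eta)\ge\Delta_z(\eta_0)+B_p(\eta_0)-B_p(\eta)\ge\Delta_z(\eta_0)-B_p(\eta).$$

Thus $\Delta_z(Y)\ge\Delta_z(\eta_0)-\varepsilon$ with probability at least $m(\varepsilon)$. Take expectations of positive parts, then the supremum over $\eta_0$. ∎

*Proof of Proposition 1.* We use the identity

$$B_p(Q(v))=\int_p^v\big(Q(v)-Q(t)\big)\,dt.$$

(a) If $Y\in[0,1]$, this is at most $|v-p|$, so $m(\varepsilon)\ge\varepsilon$. In general, center $Y$ and assume by symmetry that $p\le1/2$. Put $s=\varepsilon^2/9$. For $v\in[p+s/2,p+s]$, Chebyshev's inequality gives $|Q(v)|\le\sqrt{2/s}$. By Cauchy–Schwarz, $B_p(Q(v))\le\sqrt{2s}+\sqrt s\le\varepsilon$.

(b) If the support is finite, each $B_p$ vanishes at an atom, so $m$ is at least the smallest atom's mass. Otherwise, for any $n$ there are $n$ disjoint compact intervals of positive mass. One of them, $I$, has mass at most $1/n$. Choose $p$ in the interior of $Q^{-1}(I)$. Then $\{B_p=0\}\subset I$, so $\lim_{\varepsilon\downarrow0}m(\varepsilon)\le1/n$.

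(c) Put $s=\mathbb P(Y\le\eta)$, which is the mass of the cap with $p=0$. The derivative $Q'$ is symmetric about $1/2$ and nonincreasing on $(0,1/2]$. For $p\le1/2$ and $t\le s$, we have $t\le p+t\le1-t$. Therefore

$$B_p(Q(p+s))=\int_0^stQ'(p+t)\,dt\le\int_0^stQ'(t)\,dt=\varepsilon.$$

So this cap contains $Q(v)$ for all $v\in(p,p+s]$. The case $p\ge1/2$ is symmetric. ∎

### A.2 Proof for Theorem 1

**Sampling error.** Let $X$ have mean $\mu$, and write

$$\min(x,\eta)-\min(\mu,\eta)=(x-\mu)c_\eta(x).$$

By concavity, $c_\eta$ can be taken nonincreasing with values in $[0,1]$. Sort the sample and let $\sigma_i$ be independent random signs. Summation by parts gives

$$\sup_\eta\Big|\sum_i\sigma_i(x_i-\mu)c_\eta(x_i)\Big|\le\max_k\Big|\sum_{i\le k}\sigma_i(x_i-\mu)\Big|.$$

Since $(\eta-x)_+=\eta-\min(x,\eta)$, symmetrization and Doob's $L^2$ inequality yield $\mathbb E\sup_\eta|\widehat F_2-F_2|\le4\sqrt{\operatorname{Var}X/N}$. Consequently, for each fixed $z$,

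$$\mathbb E\sup_\eta|\widehat\Delta_z-\Delta_z|\le12/\sqrt N.\tag{5}$$

**Convergence.** The direction $d_t$ in (3) satisfies $\mathbb E\|d_t\|^2\le4$. Expanding $\|z_{t+1}-z^*\|^2$ and telescoping gives

$$\frac1T\sum_t\mathbb E\langle d_t,z^*-z_t\rangle\le\frac1{2\gamma T}+2\gamma=\frac2{\sqrt T}.$$

Apply concavity of $f$, the empirical version of (2), and (5) at $z^*$. Since $\Delta_{z^*}\le0$,

$$\frac1T\sum_t\mathbb E\Big[\frac{f(z^*)-f(z_t)}\lambda+\widehat A(z_t)\Big]\le\frac2{\sqrt T}+\frac{12}{\sqrt N}.\tag{6}$$

The objective bound follows from $\widehat A\ge0$ and concavity of $f$.

Also, $\widehat A(z)\ge\frac1{2N}\sum_i\widehat\Delta_z(y_i)_+$. Lemma 1 and (5) therefore give

$$\mathbb E[\widehat A(z_t)\mid z_t]\ge\tfrac12m(\varepsilon)(V(z_t)-\varepsilon)-6/\sqrt N.$$

Substitute this into (6), and use $f(z_t)-f(z^*)\le2$ and convexity of $V$. ∎

### A.3 Two Constructions

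**Spreading a cap.** Let $h>0$ and $p\in[h^2,1-h^2]$. Write $\{B_p\le h\}=[l,r]$, and define

$$D=(r-Y)_+\mathbf 1\{U>p\}-(Y-l)_+\mathbf 1\{U\le p\}.$$

**Lemma 2.** *We have $\mathbb ED^2\le3$. For $\theta\in[0,1]$ and $\psi\ge0$, put $X=Y+\theta D-\psi$ and $I=[l-\psi,r-\psi]$. Then:*

*(a) $F_2(X;\eta)\ge F_2(Y;\eta)$ for all $\eta$, and the difference at $Q(p)$ is at least $\theta h+p\psi$;*

*(b) $|\mathbb E[Du'(X)]|\le h\,\pi(I)$ for every threshold distribution $\pi$;*

*(c) if $\psi\le2h$, then $I\subset\{B_p\le3h\}$, and the averaged dual at $X$ has $\pi(I)\le\mathbb P(B_p(Y)\le3h)$.*

*Proof.* Since $l<Q(p)<r$, we have $\mathbb ED_+=B_p(r)=h$ and $\mathbb ED_-=B_p(l)=h$. On each of $\{U\le p\}$ and $\{U>p\}$, the variable $D$ is a 1-Lipschitz function of $Y$. The law of total variance gives

$$\mathbb ED^2\le\frac{h^2}p+\frac{h^2}{1-p}+\operatorname{Var}Y\le3.$$

For every $v\in[0,1]$, we have $F_2(X;\eta)\ge\mathbb E[(\eta-X)\mathbf 1\{U\le v\}]$. Moreover, $\mathbb E[D\mathbf 1\{U\le v\}]\le0$, with value $-h$ at $v=p$. Taking first $v=\mathbb P(Y\le\eta)$ and then $(v,\eta)=(p,Q(p))$ proves (a).

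If $D\ne0$, both $Y$ and $Y+\theta D$ lie in $[l,r]$, so $X\in I$. The slope $u'$ varies by at most $\pi(I)$ on $I$. Together with $\mathbb ED_+=\mathbb ED_-=h$, this proves (b).

The inclusion in (c) holds because $B_p$ is 1-Lipschitz. By (a), the averaged dual is the whole pooled law. Finally, $\mathbb P(X\in I)=\mathbb P(Y\in[l,r])$, which proves (c). ∎

**Hiding a direction.** The next lemma applies to any fixed rule that chooses $\pi_z$ from the law of $X_z$.

**Lemma 3.** *Let $0<h\le1$ and $\delta\ge0$, and let $W$ be a function of $U$ with $\mathbb EW^2\le1/64$. For $\psi>0$, let $u'_\psi$ be the slope selected at $Y+W-\psi$. Suppose there are numbers $\kappa(\psi)$ with*

$$\mathbb E\big[(W+\kappa(\psi))\,u'_\psi(Y+W-\psi)\big]=0,\tag{7}$$

*such that $|\kappa(\psi)|\le h/4$ always and $|\kappa(\psi)|\le\delta$ when $\psi\le2h$.*

*If $32\delta\sqrt{T+1}\le1$, then for every deterministic $T$-query method there is an instance on which the outcome of its output is $Y+W-\psi$, for some $\psi\ge1/(64\sqrt{T+1})$. One can take $L=2|W|+3/4$.*

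*Proof.* Put $n=T+1$, treat the output as query $z_n$, and let $\Omega$ be the unit ball of $\mathbb R^{2n+1}$. Fix

$$\frac1{4\sqrt n}\ge b_1>\dots>b_n\ge\frac1{8\sqrt n},\qquad \varphi(x)=x+\sqrt{x^2+h^2}-h.$$

On $[0,\infty)$, the function $\varphi$ is strictly convex, $\varphi(x)\ge x$, and $1\le\varphi'\le2$.

*Answers.* On receiving $z_t$, choose a unit vector $v_t$ orthogonal to $z_1,\dots,z_t$ and $v_1,\dots,v_{t-1}$. Set

$$H_t=\tfrac18\max_{i\le t}\big(\langle v_i,z_t\rangle+b_i\big)\ge\frac1{64\sqrt n},\qquad\psi_t=\varphi(H_t),$$

and let $i(t)$ be the least maximizing index. Return the law of $Y+W-\psi_t$ and the vector

$$-\tfrac18\varphi'(H_t)\,\mathbb E\big[u'_{\psi_t}(Y+W-\psi_t)\big]\,v_{i(t)}.$$

*Instance.* After the last query, choose a unit vector $w$ orthogonal to all $z_t$ and $v_t$. With $\xi=U$, define

$$\begin{aligned}
H(z)&=\tfrac18\max_{i\le n}\big(\langle v_i,z\rangle+b_i\big),\qquad s(z)=2\langle w,z\rangle,\\
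\Psi(z)&=\max_{t\le n}\big\{\varphi(H_t)+\varphi'(H_t)(H(z)-H_t)+\kappa(\psi_t)s(z)\big\},\\
g(z,\xi)&=Y+(1-s(z))W-\Psi(z).
\end{aligned}$$

The function $g$ is concave in $z$, with Lipschitz constant at most $2|W|+1/4+h/2\le L$. We have $\mathbb EL^2\le1$, and the standard deviation of $X_z$ is at most $1+3/8$.

*Consistency.* At $z_t$, the pieces of $H$ with $i>t$ are inactive because $b_i<b_t$. Hence $H(z_t)=H_t$, and also $s(z_t)=0$. By strict convexity of $\varphi$, each piece of $\Psi$ either coincides with piece $t$ or is strictly smaller at $z_t$. Thus $\Psi(z_t)=\psi_t$, and breaking ties in $H$ by the least index gives

$$\nabla g(z_t,\xi)=-2\big(W+\kappa(\psi_t)\big)w-\tfrac18\varphi'(H_t)v_{i(t)}.$$

By (7), the component of $G(z_t)$ along $w$ vanishes. All answers were therefore correct.

*Feasibility.* Let

$$z^\circ=\frac w2-\frac1{2\sqrt n}\sum_iv_i.$$

Then $z^\circ\in\Omega$, $s(z^\circ)=1$, and $H(z^\circ)\le-1/(32\sqrt n)\le-\delta$. Since $x\varphi'(x)-\varphi(x)=h-h^2/\sqrt{x^2+h^2}$, piece $t$ of $\Psi(z^\circ)$ is at most

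$$-\Big(h-\frac{h^2}{\sqrt{H_t^2+h^2}}\Big)-\delta+\kappa(\psi_t).$$

If $H_t\le h$, then $\psi_t\le2h$ and $\kappa(\psi_t)\le\delta$. If $H_t>h$, the term in parentheses exceeds $h/4$. In both cases the piece is nonpositive. Hence $X_{z^\circ}\ge Y$, and the instance is feasible. ∎

Taking $W=0$, $\kappa=0$ and $\delta=0$ gives an output with $V\ge\psi$. Thus every rule satisfies

$$\mathcal T(\varepsilon)+1\ge(64\varepsilon)^{-2}.\tag{8}$$

### A.4 Proofs for Theorems 2 and 3

**Upper bound in Theorem 2.** We have $\|G\|\le1$. By (2), projected gradient ascent from $0$ with stepsize $T^{-1/2}$ gives

$$\frac1T\sum_tA(z_t)\le\frac1T\sum_t\langle G(z_t),z^*-z_t\rangle\le\frac1{\sqrt T}.\tag{9}$$

Lemma 1 then yields $V(\bar z_T)\le\varepsilon/2+2/(m(\varepsilon/2)\sqrt T)$, as required. For the optimal dual, (9) gives $V(\bar z_T)\le T^{-1/2}$, which matches (8).

**Choosing a light cap.** Put $h=32\varepsilon\le1/4$ and $m_*=m(5h)=m(160\varepsilon)$. Choose $p_0$ with $\mathbb P(B_{p_0}(Y)\le5h)\le2m_*$, and let $p$ be its projection onto $[h^2,1-h^2]$. We claim that

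$$M:=\mathbb P(B_p(Y)\le3h)\le2m_*.\tag{10}$$

By translation and symmetry, it suffices to treat $\mathbb EY=0$ and $p_0<p=h^2$. Then $\int_0^p|Q|\le h$, so

$$B_p(\eta)\ge(1-h^2)\eta-h,\qquad B_{p_0}(\eta)-B_p(\eta)=\int_{p_0}^p(\eta-Q)\le h^2\eta_++h.$$

If $B_p(\eta)\le3h$, the first inequality gives $h^2\eta_+\le h$. The second then gives $B_{p_0}(\eta)\le5h$, which proves (10).

Let $W=D/32$, with $D$ as in Lemma 2. Then $\mathbb EW^2\le1/64$.

**Lower bound in Theorem 2.** If $m_*>1/8$, the bound follows from (8). Otherwise $M\le1/4$. Let $X=Y+W-\psi$ with $\psi>0$, and let $Y'=Q(U')$ be an independent copy of $Y$. The averaged dual is the whole pooled law, so

$$\mathbb Eu'(X)\ge\tfrac12\mathbb P(Y'>X)\ge\tfrac12\mathbb P(U'\ge U,\ W\le0)\ge\tfrac12\big(\tfrac12-M\big)\ge\tfrac18.$$

Set $\kappa(\psi)=-\mathbb E[Wu'(X)]/\mathbb Eu'(X)$. Lemma 2 gives $|\kappa|\le h/4$ for all $\psi$, and $|\kappa|\le hM/4\le16\varepsilon m_*$ for $\psi\le2h$.

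Lemma 3 therefore applies whenever $T+1\le(512\varepsilon m_*)^{-2}$. By Lemma 2(a), the output has violation at least $\varepsilon+p\psi>\varepsilon$. The statement about finite support follows from Proposition 1(b).

If $Y\in[0,1]$, project $p_0$ onto $[h,1-h]$ instead. Then $|B_p-B_{p_0}|\le h$ on $[0,1]$, so (10) still holds. Also $[l,r]\subset[-1,2]$, which gives $|W|\le1/16$ and $L\le1$. The violation occurs at $Q(p)\in[0,1]$, or at the threshold $1$ in the instance for (8). ∎

**Proof of Theorem 3.** Take $g(z,\xi)=Y+z(W-\varepsilon M)$. Apply Lemma 2 with $\theta=z/32$ and $\psi=z\varepsilon M\le2h$. It gives $V(z)\ge\varepsilon z$ and

$$|G(z)|\le hM/32+\varepsilon M\le4\varepsilon m_*.$$

Since $V$ is convex and $V(0)=0$, all its secant slopes are at least $\varepsilon$. Thus $z-\lambda V(z)$ is strictly decreasing when $\lambda>1/\varepsilon$. On the other hand, the update direction is at least $1/\lambda-4\varepsilon m_*>0$ everywhere. ∎

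### A.5 Proof for Theorem 4

**Randomized methods.** Put $\alpha=8\varepsilon$, and suppose that $n=T+1\le(32\alpha^2)^{-2}$. Again treat the output as query $z_n$. Choose $v_1,\dots,v_n,w$ independently and uniformly from the unit spheres of $n+1$ mutually orthogonal subspaces. Define $b_i$, $H$, $s$ and $z^\circ$ as in Lemma 3, and on the unit ball let

$$g(z,\xi)=Y-\tfrac14(1-s(z))Y-H(z)-\tfrac14\alpha^2s(z).$$

This satisfies Assumption 1, with $X_{z^\circ}\ge Y$.

Consider a point with $|s|\le1/2$ and $H\ge1/(128\sqrt n)\ge\alpha^2/4$. Since also $H\le1/6$, the two values of $X_z$ satisfy $x_0<0<x_1<1$. Thus every threshold is violated, and $V(z)\ge\mathbb EY-\mathbb EX_z>\alpha/8=\varepsilon$. The slopes are $u'(x_0)=(1+\alpha)/2$ and $u'(x_1)=\alpha/2$. With primes denoting independent copies, direct calculation gives

$$G=-\tfrac12\nabla H,\qquad A=\tfrac12(\mathbb EY-\mathbb EX_z)+\tfrac14\big(\mathbb E|X_z-X_z'|-\mathbb E|Y-Y'|\big)=\tfrac12H+\tfrac18\alpha^2.$$

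Simulate the method with these formulas, using only the first $t$ pieces of $H$ at query $t$. In the simulation, $z_t$ is independent of $w$ and of $v_i$ for $i\ge t$. Fix $\tau>0$ smaller than $b_n/2$ and than half of every gap $b_i-b_{i+1}$. If the subspaces have large enough dimension, Chebyshev's inequality and a union bound show that, with probability at least $3/4$,

$$|\langle w,z_t\rangle|\le\tau\quad\text{and}\quad|\langle v_i,z_t\rangle|\le\tau\qquad\text{for all }t\le i\le n.$$

On this event the omitted pieces are inactive, and every $z_t$ is a point of the kind considered above. The simulation then agrees with the true run, and the method fails. Hence some fixed instance makes it fail with probability at least $3/4$. This proves (a).

**Finite batches.** Put $\iota=N^{-2}$ and $\varepsilon=c_0N^{-1/4}$, with $c_0$ chosen below. Let $\Omega=[0,1]$. Each outcome is a value from the following table plus independent uniform noise on $[0,\iota]$.

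| Class | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Probability | $1/4$ | $1/8$ | $1/8$ | $1/2-\varepsilon$ | $\varepsilon$ |
| $Y$ | $0$ | $1$ | $3$ | $4$ | $6$ |
| $X_z$ | $-2\iota(1-z)$ | $2-\frac{1+z}4$ | $2+\frac{1+z}4$ | $4$ | $5+z$ |

The outcome $X_1$ is a mean-preserving contraction of $Y$, so $z=1$ is feasible. Comparing means gives $V(z)\ge\varepsilon(1-z)$.

Fix $z\le1/2$. Let $n_j$ and $n_j'$ be the class counts in the samples of $X_z$ and $Y$. Let $\mathcal G$ be the event that all ten frequencies are within $10^{-3}$ of their probabilities. It has probability $1-e^{-\Omega(N)}$.

At the values of $X_z$ in classes 2 and 3, the population gap is at most $-5/64+O(\iota)$. On $\mathcal G$, none of these points is violated in the sample. Let $k_-$ and $k_+$ count the violated sample points below and above these two classes. All class 1 values of $X_z$ lie below the sample of $Y$ and are violated, so $k_-\ge N/5$ on $\mathcal G$.

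Put $J=n_3-n_2$ and $a=k_+/(k_-+k_+)$. On $\mathcal G$,

$$\widehat G(z)\le2\iota+\frac{Ja}{4N}+\frac{5n_5(n_5+n_5')}{N^2}.\tag{11}$$

Now exchange classes 2 and 3 in the sample of $X_z$, keeping the noise. This preserves the law of the batch, the event $\mathcal G$, and $k_-$, and it changes $J$ to $-J$. Write $\tilde a$ for the resulting value of $a$. For $\eta\ge3$,

$$N\widehat\Delta_z(\eta)=R(\eta)-\tfrac14(1+z)J,$$

where $R$ is unchanged by the exchange. Hence $J(a-\tilde a)\le0$ on $\mathcal G$.

For $\eta\in[4,4+\iota]$, we have $R(\eta)=R_0+O(1/N)$, where

$$R_0=4(n_1-n_1')+2(n_2+n_3)-3n_2'-n_3'.$$

The variables $J$ and $R_0$ are centered and uncorrelated. By the central limit theorem, the event $\{|J|\ge\sqrt N,\ |R_0|\le\sqrt N/8\}$ has probability bounded below by a positive constant.

On the intersection of this event with $\mathcal G$, the exchange changes the violation status of every class 4 point. There are at least $N/2$ such points, so

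$$|a-\tilde a|\ge\frac{(N/5)(N/2)}{(2N)^2}=\frac1{40}.$$

Consequently, for an absolute constant $c_1>0$,

$$\mathbb E[Ja\mathbf 1_{\mathcal G}]=\tfrac12\mathbb E[J(a-\tilde a)\mathbf 1_{\mathcal G}]\le-4c_1\sqrt N.$$

Since $|\widehat G|\le1$, inequality (11) gives

$$\mathbb E\widehat G(z)\le-c_1N^{-1/2}+10\varepsilon^2+O(1/N).$$

Choose $c_0^2=c_1/20$, and divide all outcomes by $7$ so that $Y\in[0,1]$ and Assumption 1 holds. For each large $N$, there is now $\mu>0$ with $\mathbb E\widehat G(z)\le-\mu$ for all $z\le1/2$. Hoeffding's lemma gives $\mathbb Ee^{2\mu\widehat G(z)}\le1$ there.

To exceed $1/2$, the iteration must accumulate a gradient sum above $1/(2\gamma)$ after its last visit to $0$. The maximal inequality for nonnegative supermartingales and a union bound over starting times bound this probability by

$$Te^{-\mu/\gamma}=Te^{-2\mu\sqrt T}\longrightarrow0.$$

Otherwise $\bar z_T\le1/2$, and $V(\bar z_T)\ge\varepsilon/14$. This proves (b). ∎

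### A.6 Proof for Theorem 5

**Lower bound.** Suppose the density is at least $c_0>0$ on an interval with middle third $[a,b]$. Put $\beta=\mathbb P(Y<a)>0$, $\theta=\beta/16$ and $h=\varepsilon/\theta$. Let $\pi$ be the rule's choice when $S_z=\mathbb R$.

For $q\in[a,b]$ and $p=\mathbb P(Y\le q)$, we have $B_p(\eta)\ge c_0(\eta-q)^2/2$ on the original interval. For small $h$, there are therefore $K=\Omega(h^{-1/2})$ disjoint caps of depth $3h$ inside $[a,b]$, all with $p\in[h^2,1-h^2]$. One of them has $\pi$-mass at most $\pi([a,\infty))/K$. Use its $p$ in Lemma 2, and set $W=\theta D$.

At $X=Y+W-\psi$ every threshold is violated, so the rule selects $\pi$. On $\{Y<a\}$ we have $X<a-\psi$. Hence

$$\mathbb Eu'(X)\ge\beta\,\pi([a-\psi,\infty)),\qquad|\mathbb E[Wu'(X)]|\le\theta h\,\pi([l-\psi,r-\psi]).$$

Define $\kappa$ by (7), taking $\kappa=0$ if $\mathbb Eu'(X)=0$. Since $l\ge a$, we get $|\kappa|\le h/16$ for all $\psi$. By Lemma 2(c), $|\kappa|\le h/(16K)=O(\varepsilon^{3/2})$ for $\psi\le2h$. Lemmas 3 and 2(a) now show that $\Omega(\varepsilon^{-3})$ queries are needed.

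**Upper bound.** Put $h=\varepsilon/2$. Choose a power of two $R=O(h^{-1/2})$ with $\mathbb E(|Y|-R)_+\le h$. Split $[-R,R]$ into $[-1,1]$ and the dyadic intervals $\pm[2^j,2^{j+1}]$. By the third moment bound, the length $\ell_j$ and mass $\mu_j$ of a dyadic interval satisfy $\ell_j\mu_j=O(4^{-j})$.

Cut each interval of length $\ell$ and mass $\mu$ into $\lceil\sqrt{\ell\mu/h}\rceil$ equal parts, and also at the same number of equally spaced conditional quantiles. This produces $K=O(h^{-1/2})$ knots in total. Every open cell has length times mass at most $h$.

On a cell, $F_2(X_z;\cdot)$ lies below its chord, while $F_2(Y;\cdot)$ lies at most $h$ below its chord. For $\eta\le-R$, we have $\Delta_z(\eta)\le F_2(X_z;-R)\le\Delta_z(-R)+h$. For $\eta\ge R$, we have $\Delta_z(\eta)\le\Delta_z(R)+\mathbb E(Y-R)_+\le\Delta_z(R)+h$. So some knot has gap at least $V(z)-h$.

Let $\pi_z$ be uniform on the violated knots, or zero if there are none. This rule is sign-based and satisfies $A(z)\ge(V(z)-h)/K$. By (9),

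$$V(\bar z_T)\le h+K/\sqrt T.$$

Thus $T=\lceil4K^2/\varepsilon^2\rceil=O(\varepsilon^{-3})$ queries suffice. ∎
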